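# In-Context Retrieval with Arbitrary Outputs: A Classification of When It Helps

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context retrieval (ICR) fills a model's context with $n$ demonstrations chosen for the query from a corpus of size $m$. Zhu et al. (2026) showed that, for smooth binary problems, this gives a faster rate in $n$ than i.i.d. demonstrations. We determine when such a speed-up is possible for an arbitrary class of tasks with an arbitrary countable output space, optimizing over all retrievers and learners and allowing covariate shift and posterior drift. Every nondegenerate class falls into one of four types, and we give the minimax rates for each. One-shot retrieval improves the exponent of $n$ if and only if the sets on which two tasks agree have finite VC dimension. Multi-round retrieval is governed instead by the graph and DS dimensions. Linear regression, rounded linear regression and linear reranking belong to three different types.

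## 1 Introduction

A frozen model performing in-context learning (ICL) answers a query from a list of labeled demonstrations. These may be sampled independently of the query, or retrieved for it from a large corpus. The second protocol is called in-context retrieval (ICR).

Zhu et al. (2026) formulate ICR as domain adaptation from a source $P$, which generates the corpus, to a target $Q$, which generates the query. Under a margin condition with exponent $\beta$, they bound its excess risk by $\varepsilon+O(n^{-(\beta+1)/2})$, where $\varepsilon$ measures posterior drift. Their labels are binary, their learner is a nearest-neighbor vote, and their posterior is smooth in the retrieval metric.

This leaves open which tasks benefit from retrieval. The question is sharpest for the outputs that language models produce, such as numbers and strings. No two corpus entries need share an output, so there may be nothing to vote on.

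We answer the question for every hypothesis class $\mathcal H$, with no metric and no restriction on the feature distribution. With i.i.d. demonstrations, all nondegenerate learnable classes have the same rate $n^{-(\beta+1)/(\beta+2)}$, up to logarithms. Retrieval separates them in two ways.

First, *one-shot retrieval obeys a dichotomy*. If the agreement sets $\{x:h(x)=h'(x)\}$ have finite VC dimension, a corpus of polynomial size gives the optimal rate $n^{-(\beta+1)/2}$. Otherwise no retriever improves on the ICL exponent, however large the corpus.

Second, *multi-round retrieval obeys a different dichotomy*. With finite graph dimension, a bounded number of rounds gives $n^{-(\beta+1)/2}$. For every other learnable class, the optimal rate is $n^{-1}+n^{-(\beta+1)/2}$.

We also show that the first condition characterizes when a bounded number of retrieved labels suffices for noiseless tasks. Finally, the retriever must in general adapt to the corpus: no fixed similarity ranking beats ICL, even for halfplanes.

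## 2 Related work

**In-context retrieval.** Li et al. (2024) and Guo et al. (2025) study retrieved demonstrations in Gaussian linear models. Our framework of $(m,n)$-retrievers, and the benchmark $\varepsilon+n^{-(\beta+1)/2}$, come from Zhu et al. (2026). Their lower bound concerns only the term $\varepsilon$. Weller et al. (2025) prove limitations of embedding retrieval that depend on the embedding dimension. Proposition 2 below is statistical and holds in every dimension.

**Local and active learning.** Backurs et al. (2020) predict at a given test point from few label requests, for Lipschitz classes. They also require the answers to be consistent with a single hypothesis, which we do not. In classical active learning (Hanneke and Yang, 2015), one set of labels must serve all test points.

**Multiclass learning.** The graph dimension controls uniform convergence (Daniely et al., 2015). The DS dimension (Daniely and Shalev-Shwartz, 2014) characterizes learnability (Brukhim et al., 2022), with the optimal sample complexity found by Pabbaraju (2026). Agreement sets are the complements of the sets in the class $\mathcal H\Delta\mathcal H$ from domain adaptation (Ben-David et al., 2010). We know of no earlier problem with infinitely many labels that their VC dimension characterizes.

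**Techniques.** Our partition lemma uses the dual packing idea behind spanning trees of low crossing number (Chazelle and Welzl, 1989; Haussler, 1995). Producing candidates by running a realizable learner on many samples or subsamples follows Hopkins et al. (2022) and Cohen et al. (2025). Our upper bounds alternate these two steps so that the failure probabilities of successive stages multiply.

## 3 A statistical framework for retrieval with arbitrary outputs

### 3.1 ICL as multiclass classification

Let $\mathcal X$ and $\mathcal Y$ be countable, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. A domain $D$ on $\mathcal X\times\mathcal Y$ has marginal $D_X$ and posterior $\eta_D(y\mid x)$. The *regret* of an answer and the *excess risk* of a classifier are

$$
r_D(x,y)=\max_{y'}\eta_D(y'\mid x)-\eta_D(y\mid x),\qquad \mathcal E_D(f)=\mathbb E_{X\sim D_X}\,r_D(X,f(X)).
$$

The *margin* of $h$ at $x$ is

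$$
\Delta_D^h(x)=\Big(\eta_D(h(x)\mid x)-\max_{y\ne h(x)}\eta_D(y\mid x)\Big)_+ .
$$

A *learner* is any function of the query $X_q\sim Q_X$ and an ordered list of at most $n$ demonstrations. In ICL, the demonstrations are i.i.d. from $Q$.

### 3.2 One-shot and multi-round retrieval

The corpus consists of $m\ge n$ i.i.d. draws from $P$, independent of the query. A *retriever* sees the query and all corpus features, and selects at most $n$ distinct entries, possibly at random.

- In **one-shot retrieval** (ICR), it selects them without seeing any label.
- In **multi-round retrieval** (MICR), it selects them sequentially and sees the labels of those already selected.

A retriever that read all $m$ labels could do the learning itself, so the restriction on labels is what gives $n$ its meaning. Retrieval by feature similarity is a special case of ICR.

### 3.3 Three dimensions

**Definition 1 (Dimensions).**

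- The *agreement dimension* $d_A$ is the VC dimension of the sets $\{x:h(x)=h'(x)\}$, for $h,h'\in\mathcal H$.
- The *graph dimension* $d_G$ is the VC dimension of the sets $\{(x,y):h(x)=y\}$, for $h\in\mathcal H$.
- The *DS dimension* $d_{DS}$ is the largest $d$ for which the restriction of $\mathcal H$ to some $d$ points contains a *pseudo-cube*. This is a finite nonempty set of patterns in which every pattern has, for each coordinate, a neighbor differing in exactly that coordinate.

It is known that $d_{DS}\le d_G$ (Daniely and Shalev-Shwartz, 2014). Also $d_G\le d_A$. Indeed, if the graphs shatter a set of pairs, some $h'$ fits all of them, and the agreement sets with $h'$ shatter their features.

Call $\mathcal H$ *nondegenerate* if two of its members agree at one point and disagree at another. Otherwise a single clean label identifies the task.

## 4 Performance guarantees for in-context retrieval

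We first reduce the target risk to a source risk, and then state the classification.

### 4.1 Relative signal strength and the distribution class

Fix $\beta>0$, $C_\beta\ge1$, $\kappa\in(0,1]$ and $\lambda\ge1$. Following the multiclass relative signal strength of Zhu et al. (2024), let

$$
\mathcal A_\kappa=\{x: r_P(x,y)\ge\kappa\, r_Q(x,y)\text{ for all }y\}.
$$

**Definition 2 (Distribution class).** For $\varepsilon\in[0,1]$, let $\Pi_{\mathcal H}(\varepsilon)$ consist of the pairs $(P,Q)$ such that

1. some $h\in\mathcal H$ satisfies $Q_X(\Delta_Q^h<t)\le C_\beta t^\beta$ for all $t>0$;
2. $\lambda^{-1}P_X\le Q_X\le\lambda P_X$;
3. $Q_X(\mathcal A_\kappa)\ge1-\varepsilon$.

Thus $\mathcal H$ contains the target Bayes classifier, while the source posterior is arbitrary outside $\mathcal A_\kappa$.

**Lemma 1 (Risk and margin transfer).** *Let $(P,Q)\in\Pi_{\mathcal H}(\varepsilon)$, with $h$ as above. Put $\varepsilon'=\lambda\varepsilon$ and $C'=\lambda C_\beta\kappa^{-\beta}$. For every classifier $f$ and every $t>0$,*

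$$
\mathcal E_Q(f)\le\varepsilon+\frac\lambda\kappa\,\mathcal E_P(f),\qquad G(t):=P_X(\Delta_P^h<t)\le\varepsilon'+C't^\beta .
$$

This adapts the two transfer lemmas of Zhu et al. (2026); see Appendix B.1. Unlike them, we require equal supports. If condition 1 is imposed on $P$ instead, our retrieval upper bounds need only $Q_X\le\lambda P_X$ in condition 2.

### 4.2 Minimax rates

The *minimax risk* of a protocol is the infimum, over its retrievers and learners, of the largest expected target excess risk over $\Pi_{\mathcal H}(\varepsilon)$.

**Theorem 1 (Classification).** *Every nondegenerate class belongs to exactly one row below, and its minimax risks have the following orders.*

| Type | Condition | ICL | ICR | MICR |
|---|---|---|---|---|
| I | $d_A<\infty$ | $n^{-\frac{\beta+1}{\beta+2}}$ | $\varepsilon+n^{-\frac{\beta+1}2}$ | $\varepsilon+n^{-\frac{\beta+1}2}$ |
| II | $d_G<\infty=d_A$ | $n^{-\frac{\beta+1}{\beta+2}}$ | $\varepsilon+n^{-\frac{\beta+1}{\beta+2}}$ | $\varepsilon+n^{-\frac{\beta+1}2}$ |
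| III | $d_{DS}<\infty=d_G$ | $n^{-\frac{\beta+1}{\beta+2}}$ | $\varepsilon+n^{-\frac{\beta+1}{\beta+2}}$ | $\varepsilon+n^{-1}+n^{-\frac{\beta+1}2}$ |
| IV | $d_{DS}=\infty$ | $1$ | $1$ | $1$ |

*The lower bounds hold for all $m\ge n\ge 2$. The upper bounds hold for $m\ge m_\star(n)$, where $m_\star(n)$ is finite and does not depend on $(P,Q)$. The two match up to constants independent of $m$, $n$ and $\varepsilon$, except that $n^{-(\beta+1)/(\beta+2)}$ carries a factor $\log^2 n$ in the upper bounds. Moreover:*

1. *For Type I, $m_\star(n)$ is polynomial in $n$.*
2. *For Type II, $\lfloor\beta\rfloor+2$ rounds suffice. For Type III, two rounds suffice.*
3. *In the entries $\varepsilon+n^{-(\beta+1)/2}$, the constant does not depend on $\mathcal H$ once $n$ is large enough.*

The upper bounds are proved in Appendices B.2–B.4 and the lower bounds in Appendix B.5.

**Comparison of the protocols.** Take $\varepsilon=0$.

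- **One-shot retrieval** improves on the ICL exponent if and only if $d_A<\infty$. No class has an intermediate exponent.
- **Multi-round retrieval** improves on the ICL exponent for every learnable class. It improves on one-shot retrieval exactly for Types II and III.
- **Rates faster than $1/n$** are possible, for $\beta>1$, if and only if $d_G<\infty$.

Posterior drift adds a term of order $\varepsilon$ to every retrieval rate and has no other effect.

**The mechanism.** The retriever draws blocks of demonstrations from nested cells of the corpus that contain the query. Each block gives the learner a list of candidate classifiers. Each new cell is chosen so that the best earlier candidates are almost entirely right or almost entirely wrong on it. The next block is therefore a fresh attempt precisely where the earlier ones failed. On the last cell, any two candidates agree either almost everywhere or almost nowhere, so choosing among them is a plurality vote.

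### 4.3 Bounded contexts and fixed similarities

The agreement dimension also decides whether a larger corpus can replace a longer context altogether.

**Proposition 1 (Bounded context).** *Suppose $P=Q$ and $Y=h(X)$ for some $h\in\mathcal H$. Let the learner also see the unlabeled corpus and the retriever's random choices.*

1. *If $d_A<\infty$, then one-shot retrieval of $n_0(d_A)$ demonstrations has worst-case error tending to zero as $m\to\infty$.*
2. *If $d_A=\infty$, every one-shot procedure has worst-case error at least $3/(64n)$, for every $m$.*

Our retrievers organize the corpus before selecting from it. The usual top-$n$ rule does not, and this can forfeit the entire gain.

**Proposition 2 (Fixed similarities).** *Let $\mathcal H$ be the halfplanes on $\mathbb Z^2$, a Type I class. For each query, fix any linear order on $\mathbb Z^2$. Retrieve the $n$ corpus entries whose features come first, ordering equal features by index. Then for every learner and all $m\ge n$, some $(P,P)\in\Pi_{\mathcal H}(0)$ gives expected excess risk at least $c(\beta)\,n^{-(\beta+1)/(\beta+2)}$, where $c(\beta)>0$.*

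The proofs are in Appendices B.6 and B.7.

## 5 Examples

**Finite label sets and linear regression (Type I).** If $\mathcal Y$ is finite and $\mathcal H$ is learnable, Natarajan's lemma gives polynomially many restrictions to any finite set of points. There are then polynomially many agreement sets, so $d_A<\infty$. The maps $x\mapsto\langle\theta,x\rangle$ on $\mathbb Q^d$, with $\theta\in\mathbb Q^d$, also have Type I, since their agreement sets are linear subspaces.

**Rounded linear regression (Type II).** Let $h_\theta(x)=\lfloor\theta x\rfloor$, for positive integers $x$ and $\theta\in\mathbb R$. The parameters that fit one example form a half-open interval. Three such intervals cut the line into at most seven pieces, so $d_G\le2$.

To see that $d_A=\infty$, choose distinct primes $p_A$ for the subsets $A\subseteq[d]$, and put $x_i=\prod_{A\ni i}p_A$. Take $\theta=1/p_A$ and $\theta'$ slightly smaller. Then $h_\theta(x_i)\ne h_{\theta'}(x_i)$ exactly when $p_A$ divides $x_i$, that is, when $i\in A$. Rounding the output thus removes the benefit of one-shot retrieval, and further rounds restore it.

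**Linear reranking (Type III).** An input is a finite set $x\subset\mathbb Q^3$ of at least two candidate answers, and $h_\theta(x)=\arg\max_{v\in x}\langle\theta,v\rangle$. To exclude ties, let the coordinates of $\theta\in\mathbb R^3$ be linearly independent over $\mathbb Q$. The class is learnable by sample compression, since three examples determine the maximum-margin solution (Daniely and Shalev-Shwartz, 2014).

To see that $d_G=\infty$, list the subsets of $[d]$ as $A_1,\dots,A_{2^d}$ and put

$$
v_a=(\tfrac12-a^2,\,2a,\,-1),\qquad x_i=\{0\}\cup\{v_a:i\notin A_a\}.
$$

We have $\langle(1,t,t^2),v_a\rangle=\frac12-(t-a)^2$. So for $\theta$ close to $(1,t,t^2)$, the equality $h_\theta(x_i)=0$ holds exactly when $i\in A_t$.

## 6 Conclusions & Limitations

Three combinatorial dimensions determine the minimax value of retrieval. They are finite together when the label set is finite, so the distinctions between them cannot be seen in binary classification. With open-ended outputs they separate simple linear tasks.

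The results are worst-case and information-theoretic. The procedures know $\mathcal H$ and are not claimed to be efficient or to be implemented by a pretrained transformer. We do not determine the optimal corpus size, and our bounds on it are not polynomial for Types II and III. Classes defined by smoothness of the posterior, as in Zhu et al. (2026), form a complementary setting.

# Appendix

## A Results from VC theory and multiclass learning

**Set systems.** Let a family have VC dimension at most $d$, where $d\ge1$.

- It has at most $(b+1)^d$ traces on $b$ points (Sauer's lemma).
- Its dual has VC dimension less than $2^{d+1}$ (Assouad, 1983).
- Under any probability measure, a subfamily whose pairwise symmetric differences have measure at least $\delta$ has at most $e(d+1)(2e/\delta)^d$ members (Haussler, 1995).
- Every finite multiset has a subset, of size depending only on $d$ and $\delta$, that meets each member of the family containing at least a $\delta$-fraction of the multiset (Haussler and Welzl, 1987).

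**Base learners.** Fix $b\ge2$. A deterministic rule $\mathsf A$ has *constant $c$* if, for every distribution labeled by a member of $\mathcal H$ and every $0\le s\le b$, its expected error from $s$ examples is at most $c/(s+1)$. We use three such rules.

- **(a)** If $d_G<\infty$, any rule returning a consistent member of $\mathcal H$ has $c=O(d_G\log b)$ (Blumer et al., 1989; Daniely et al., 2015).
- **(b)** If $d_{DS}<\infty$, some rule has error $O((d_{DS}+\log(2/\delta))/s)$ with probability $1-\delta$, for every $\delta$ (Pabbaraju, 2026). Integrating gives $c=O(d_{DS})$.
- **(c)** If $d_{DS}<\infty$, there is a sample compression scheme of size $O(d_{DS}\log b)$ (Pabbaraju, 2026). It has $c=O(d_{DS}\log^2b)$ (Littlestone and Warmuth, 1986). It produces at most $\exp(O(d_{DS}\log^2b))$ classifiers from the subsamples of a sample of size $b$.

**Empirical distribution functions.** For $s$ i.i.d. real observations, $\mathbb P(\sup|\hat F-F|\ge u)\le2e^{-2su^2}$ (Massart, 1990).

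## B Proofs

In the upper bounds, $h$ is the hypothesis of Definition 2, $r=r_P$ and $\Delta=\Delta_P^h$. A set *separates* two points if it contains exactly one of them.

### B.1 Proof of Lemma 1 (risk and margin transfer)

The complement of $\mathcal A_\kappa$ contributes at most $\varepsilon$ to $\mathcal E_Q(f)$. On $\mathcal A_\kappa$, use $r_Q\le r_P/\kappa$ and $Q_X\le\lambda P_X$. This gives the first bound.

If $x\in\mathcal A_\kappa$ and $\Delta_Q^h(x)>0$, every $y\ne h(x)$ has $r_P(x,y)\ge\kappa\Delta_Q^h(x)>0$. So $h(x)$ is the source Bayes label, and $\Delta_P^h\ge\kappa\Delta_Q^h$ throughout $\mathcal A_\kappa$. Therefore

$$
G(t)\le\lambda Q_X(\mathcal A_\kappa^c)+\lambda Q_X(\Delta_Q^h<t/\kappa)\le\varepsilon'+C't^\beta.\qquad\blacksquare
$$

Once the corpus and the random seed are fixed, a retrieval procedure is a classifier. By Lemma 1 it suffices to bound its expected regret under $P$, with the query drawn from $P_X$. We will use $P_X(\Delta=0)\le\varepsilon'$ and

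$$
r(x,y)\le \mathbf 1\{\Delta(x)=0\}+\eta_P(h(x)\mid x)\,\mathbf 1\{y\ne h(x)\}.\tag{1}
$$

### B.2 Partitions, candidates and votes

**Lemma 2 (Random partitions).** *Let $\mathcal S$ be a family of subsets of a finite set $C$, with VC dimension at most $d$. For $\delta\in(0,1)$, put $D=2^{d+1}$ and $K=e(D+1)(4e/\delta)^D$. There is a random partition of $C$ into at most $K$ parts with the following property. If $u$ is uniform on $C$, independently of the partition, and $u'$ is uniform on the part containing $u$, then each $A\in\mathcal S$ separates $u$ and $u'$ with probability at most $\delta$.*

*Proof.* By the minimax theorem for finite games, it suffices to find a good partition when $A$ is drawn from an arbitrary distribution $\pi$ on $\mathcal S$. Let $\rho(u,v)=\pi\{A:A\text{ separates }u,v\}$. By the bounds of Assouad and Haussler, a maximal $\delta/2$-separated subset of $(C,\rho)$ has at most $K$ points. Assign each point of $C$ to a nearest one. Every part then has $\rho$-diameter at most $\delta$. $\blacksquare$

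For a block $S$ of $b$ examples and $g\in\mathcal H$, let $S^g$ be the subsequence that $g$ labels correctly. Define the *candidates*

$$
\mathcal F(S)=\{\mathsf A(S^g):g\in\mathcal H\}.
$$

There are at most $2^b$ candidates, and at most $(b+1)^{d_G}$ if $d_G<\infty$.

**Lemma 3 (Candidates).** *Let $\mathsf A$ have constant $c$, and let $S$ consist of $b$ i.i.d. draws from any domain $\mu$. The candidate $f=\mathsf A(S^h)$ satisfies*

$$
\mathbb E\,\mu\{(x,y):y=h(x)\ne f(x)\}\le\gamma:=\frac c{b+1}.
$$

*Proof.* Let $p=\mu\{y=h(x)\}$, which we may assume is positive. The length $B$ of $S^h$ is binomial with parameters $(b,p)$. Given $B$, the sample $S^h$ is i.i.d. from the realizable distribution $\mu(\cdot\mid y=h(x))$. So the left side is at most $pc\,\mathbb E[1/(B+1)]\le c/(b+1)$. $\blacksquare$

**Lemma 4 (Vote).** *Let $(x_v)_{v\in C}$ be finitely many features. Let $\mathcal F$ be a finite ordered family of classifiers, any two of which agree on all of these features or on none. Draw $s$ i.i.d. examples, each with $v$ uniform on $C$ and $y\sim\eta_P(\cdot\mid x_v)$. Let $\hat f$ be the first member of $\mathcal F$ with the most correct labels. With $R(f)=\operatorname{avg}_{v\in C}r(x_v,f(x_v))$,*

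$$
\mathbb E R(\hat f)\le3\min_{f\in\mathcal F}R(f)+\frac{12}{\sqrt s}\operatorname*{avg}_{v\in C}e^{-s\Delta(x_v)^2/256}.
$$

*Proof.* Identify classifiers that agree on $C$. The events "$f$ is correct" are then disjoint, so their counts are coordinates of one multinomial vector.

Let $f^\circ$ minimize $R$, and let $Z=R(\hat f)-R(f^\circ)$. Then $Z$ is at most twice the largest deviation of an empirical frequency. Hence it is at most four times the largest deviation of the cumulative frequencies. Massart's inequality gives

$$
\mathbb P(Z\ge u)\le2e^{-su^2/8},\qquad \mathbb EZ^2\le16/s .
$$

Let $\bar\Delta$ be the average margin on $C$. If $Z>0$, then at each point at least one of $\hat f$ and $f^\circ$ differs from $h$, so $Z+2R(f^\circ)\ge\bar\Delta$. Consequently

$$
Z\le2R(f^\circ)+Z\,\mathbf 1\{Z\ge\bar\Delta/2\}.
$$

By Cauchy–Schwarz, the last term has mean at most $6s^{-1/2}e^{-s\bar\Delta^2/64}$. At least half of the points have $\Delta(x_v)\le2\bar\Delta$, which gives the claim. $\blacksquare$

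### B.3 Proof of Theorem 1: the fast upper bounds

**The procedure.** Fix $k\ge1$ and $\delta\in(0,1)$. Put $b=\lfloor n/(2k)\rfloor$ and $s=\lfloor n/2\rfloor$. We may assume $n$ is large, since the constants absorb small $n$.

The retriever inserts the query into the corpus at a uniformly random position $q$. The resulting features $x_1,\dots,x_N$, where $N=m+1$, are i.i.d. from $P_X$ and independent of $q$. Set $C_0=[N]$. For $j=1,\dots,k$:

1. Draw $b$ indices independently and uniformly from $C_{j-1}$. They form the block $S_j$. Put $\mathcal F_j=\mathcal F(S_1)\cup\dots\cup\mathcal F(S_j)$.
2. Partition $C_{j-1}$ by one of the rules below, using fresh randomness. Let $C_j$ be the part containing $q$.

Finally, draw a block $S_{k+1}$ of $s$ indices from $C_k$. If any draw equals $q$ or repeats an earlier draw, stop and answer arbitrarily.

The learner computes $\mathcal F_k$ from the context, in an order determined by the first $k$ blocks. It selects the first member $\hat f$ with the most correct labels on $S_{k+1}$, and answers $\hat f(x_q)$.

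Let $L$ be the deterministic bound on $|\mathcal F_k|$ supplied by Appendix B.2. The three rules correspond to the first three types.

- **Rule I.** Use base learner (a). Apply Lemma 2, with accuracy $\delta/L^2$, to all agreement sets of $\mathcal H$. This rule ignores labels, so retrieval is one-shot.
- **Rule II.** Use base learner (a). Apply Lemma 2, with accuracy $\delta/L^2$, to the sets $\{v:g(x_v)=f(x_v)\}$ for $g\in\mathcal H$ and $f\in\mathcal F_j$. This is a union of at most $L$ families of VC dimension at most $d_G$. By Sauer's lemma its VC dimension is bounded independently of $m$.
- **Rule III.** Use base learner (b) and $k=1$. Group the indices by their *equality pattern*, the set of pairs of candidates that agree there.

Each rule produces at most $K$ parts, for some $K$ independent of $m$.

**Step 1: An idealized experiment.** Allow collisions, and give each draw a fresh label from $\eta_P$. This experiment can be coupled to agree with the real one until the first collision.

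Let $\mathcal G_j$ be generated by the features, the blocks $S_1,\dots,S_j$ and the cells $C_1,\dots,C_j$. Given $\mathcal G_{j-1}$, the next block and partition are independent of $q$. By induction, $q$ is uniform on $C_j$ given $\mathcal G_j$. Also $\mathbb E[\,|C_j|^{-1}\mid\mathcal G_{j-1}]\le K/|C_{j-1}|$.

A draw from $C_j$ collides with probability at most $n/|C_j|$. The total collision probability is therefore at most $n^2K^k/N$. We work in the idealized experiment from now on.

**Step 2: Failures multiply.** Define

$$
f_j=\mathsf A(S_j^h),\qquad E_j=\{v:f_j(x_v)\ne h(x_v)\},\qquad W_j=E_1\cap\dots\cap E_j .
$$

Write $p_v=\eta_P(h(x_v)\mid x_v)$ and $U_j=\mathbb E[p_q\mathbf 1\{q\in W_j\}]$. Lemma 3, applied on the cell $C_{j-1}$, gives

$$
\mathbb E\big[p_q\mathbf 1\{q\in E_j\}\mid\mathcal G_{j-1}\big]\le\gamma .\tag{2}
$$

In particular $U_1\le\gamma$. The rest of this step concerns Rules I and II.

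Let $q_j$ be uniform on $C_j$ and, given $\mathcal G_j$, independent of everything else. For $i\le j$,

$$
\begin{aligned}
\mathbb P(E_i\text{ separates }q,q_j)&=2\,\mathbb E\operatorname{Var}(\mathbf 1_{E_i}(q)\mid\mathcal G_j)\\
&\le2\,\mathbb E\operatorname{Var}(\mathbf 1_{E_i}(q)\mid\mathcal G_i)
=\mathbb P(E_i\text{ separates }q,q_i)\le\delta .
\end{aligned}\tag{3}
$$

The last inequality is Lemma 2, applied conditionally on $\mathcal G_{i-1}$ and $S_i$. It applies because $C_{i-1}\setminus E_i$ belongs to the family used for the $i$th partition.

For $j\ge2$, use (3) to replace the event $\{q\in W_{j-1}\}$ by $\{q_{j-1}\in W_{j-1}\}$. Given $\mathcal G_{j-1}$, the new event is independent of $(q,S_j)$, and it has the same probability as the old one. So (2) yields

$$
U_j\le\mathbb E\big[p_q\mathbf 1\{q\in E_j\}\mathbf 1\{q_{j-1}\in W_{j-1}\}\big]+k\delta\le\gamma\,\mathbb P(q\in W_{j-1})+k\delta .\tag{4}
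$$

Since $p_v\ge\Delta(x_v)$, we have $\mathbb P(q\in W_{j-1})\le G(t)+U_{j-1}/t$ for every $t>0$. If $\gamma\le t/2$, iterating gives

$$
U_k\le\gamma(\gamma/t)^{k-1}+2\gamma G(t)+2k\delta .\tag{5}
$$

**Step 3: The last cell.** Let $C_*$ consist of the indices in $C_k$ with the same equality pattern over $\mathcal F_k$ as $q$. Under Rule III, $C_*=C_k$. Under Rules I and II, the candidates lie in $\mathcal H$, so their pairwise agreement sets belong to the family used for the last partition. By a union bound, a draw from $C_k$ falls outside $C_*$ with probability at most $\delta$. At a cost of $n\delta$, we may therefore draw $S_{k+1}$ from $C_*$.

Let $\mathcal G_*$ be generated by $\mathcal G_k$ and $C_*$. Given $\mathcal G_*$, the query is uniform on $C_*$ and independent of $S_{k+1}$. Hence the expected regret is $\mathbb ER(\hat f)$, where $R$ denotes average regret on $C_*$, and Lemma 4 applies conditionally.

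We claim that

$$
\mathbb E\min_{f\in\mathcal F_k}R(f)\le\varepsilon'+U_k+k\delta.\tag{6}
$$

If $k=1$, apply (1) to $f_1$. Otherwise let $q_*$ be a fresh uniform point of $C_*$. Let $J$ be the first $j$ with $q_*\notin E_j$, and let $J=k$ if there is none. Given $\mathcal G_*$, the index $J$ is independent of $q$, so the left side of (6) is at most $\mathbb E\,r(x_q,f_J(x_q))$.

If no $E_i$ separates $q$ and $q_*$, then $q\in E_J$ implies $q\in W_k$. Inequality (3) also holds with $(q_*,\mathcal G_*)$ in place of $(q_j,\mathcal G_j)$. Now (1) gives (6).

**Step 4: Combine.** For $a>0$, Lemma 1 gives

$$
\mathbb Ee^{-a\Delta(X)^2}=\int_0^\infty2at\,e^{-at^2}G(t)\,dt\le\varepsilon'+C'\,\Gamma(1+\beta/2)\,a^{-\beta/2}.
$$

The expected source regret of the real procedure is thus at most

$$
3(\varepsilon'+U_k+k\delta)+\frac{12\varepsilon'}{\sqrt s}+12\cdot16^\beta\,\Gamma(1+\beta/2)\,C's^{-\frac{\beta+1}2}+n\delta+\frac{n^2K^k}N .\tag{7}
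$$

Take $\delta=n^{-\beta-2}$ and $m_\star(n)=n^{\beta+3}K^k$. The terms involving $\delta$ or $N$ are then $O(n^{-\beta-1})$.

Under Rules I and II, take $k=\lfloor\beta\rfloor+1$ and $t=n^{-1/2}$. Here $\gamma=O(n^{-1}\log n)$, so for large $n$, (5) gives

$$
U_k\le\varepsilon'+O\big(n^{-\frac{k+1}2}\log^kn+n^{-1-\frac\beta2}\log n\big)=\varepsilon'+o\big(n^{-\frac{\beta+1}2}\big).
$$

So (7) is $O(\varepsilon+n^{-(\beta+1)/2})$, and $\mathcal H$ enters only through lower-order terms. Rule II uses $k+1$ rounds. Under Rule I, $L\le k(b+1)^{d_A}$, so $K$ and $m_\star(n)$ are polynomial in $n$.

Under Rule III, $U_1\le\gamma=O(1/n)$. So (7) is $O(\varepsilon+n^{-1}+n^{-(\beta+1)/2})$, with two rounds. $\blacksquare$

### B.4 Proof of Theorem 1: the slow upper bounds

This is the usual fast-rate argument under a margin condition (cf. Tsybakov, 2004). Suppose $d_{DS}<\infty$, and retrieve the first $n$ corpus entries. Form $\mathcal F(S_1)$ from the first half with base learner (c). By Lemma 3 and (1), the candidate $f_1=\mathsf A(S_1^h)$ satisfies $\mathbb E\,\mathcal E_P(f_1)\le\varepsilon'+O(n^{-1}\log^2n)$.

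Let $\hat f$ be a candidate with the fewest errors on the second half. Put $\Lambda=\log(n|\mathcal F(S_1)|)=O(\log^2n)$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ and for all $t\in(0,1]$,

$$
\mathcal E_P(\hat f)-\mathcal E_P(f_1)\le O\Big(\sqrt{\tfrac{\Lambda}{n} P_X(\hat f\ne f_1)}+\tfrac\Lambda n\Big)\le\tfrac t2P_X(\hat f\ne f_1)+O\big(\tfrac\Lambda{nt}\big).
$$

Every $f$ satisfies $P_X(f\ne h)\le G(t)+\mathcal E_P(f)/t$. Applying this to $\hat f$ and $f_1$ and rearranging,

$$
\mathcal E_P(\hat f)\le3\,\mathcal E_P(f_1)+2tG(t)+O\big(\tfrac\Lambda{nt}\big).
$$

Take $t=n^{-1/(\beta+2)}$ and then expectations. For ICL, apply the same argument with $P=Q$ and $\varepsilon=0$. $\blacksquare$

### B.5 Proof of Theorem 1: the lower bounds

**Step 1: A testing device.** Let $h_0,h_1\in\mathcal H$ and $0<\tau\le\frac12$. Choose a marginal under which their disagreement set $A$ has mass $p\le\tau^\beta$. For $\sigma\in\{0,1\}$, let $D_\sigma$ assign the label $h_\sigma(x)$ with probability $(1+\tau)/2$, and $h_{1-\sigma}(x)$ otherwise. The margin of $h_\sigma$ is $\tau$ on $A$ and $1$ elsewhere, so $(D_\sigma,D_\sigma)\in\Pi_{\mathcal H}(0)\subseteq\Pi_{\mathcal H}(\varepsilon)$.

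Take $\sigma$ uniform. Labels outside $A$ do not depend on it. Each label in $A$ contributes KL divergence $\tau\log\frac{1+\tau}{1-\tau}\le3\tau^2$. For a query in $A$, any answer other than $h_\sigma(X_q)$ has regret at least $\tau$. The chain rule and Pinsker's inequality therefore give:

> $(\ast)$ Condition on an event that involves neither $\sigma$ nor the labels, and that implies $X_q\in A$. If the conditional expected number of demonstrations in $A$ is at most $1/(6\tau^2)$ under each $D_\sigma$, then the conditional expected regret is at least $\tau/4$.

**Step 2: Every nondegenerate class.** Let $h_0,h_1$ agree at $x_0$ and disagree at $x_1$. Put mass $\tau^\beta$ on $x_1$ and the rest on $x_0$.

For either retrieval protocol, take $\tau=1/(3\sqrt n)$. There are at most $n\le1/(6\tau^2)$ demonstrations, so the risk is at least $\tau^{\beta+1}/4$. For ICL, take $\tau=n^{-1/(\beta+2)}/3$. The expected count is $n\tau^\beta\le1/(6\tau^2)$, and the risk is again at least $\tau^{\beta+1}/4$.

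For the drift term we follow Zhu et al. (2026). Put mass $\varepsilon$ on $x_1$, and let the target labels equal $h_\sigma$. Let the source label at each $x$ be $h_0(x)$ or $h_1(x)$ with equal probability. The corpus is independent of $\sigma$, so every retrieval procedure has risk at least $\varepsilon/2$.

**Step 3: One-shot retrieval when $d_A=\infty$.** Put $\tau=n^{-1/(\beta+2)}/3$ and $p=1/\lceil\tau^{-\beta}\rceil\ge\tau^\beta/2$. Choose a set $Z$ shattered by the agreement sets, with $|Z|\ge2m$ and $p|Z|$ an integer. Use the uniform marginal on $Z$.

Draw $A$ uniformly among the subsets of size $p|Z|$. Choose $h_0,h_1$ whose disagreement set within $Z$ is $A$, and reveal this pair to the learner. The features and the retriever's selection are independent of $(A,\sigma)$.

With probability at least $1/2$, the query differs from all corpus features. Condition on this event and on $X_q\in A$. Each retrieved feature then lies in $A$ with probability $(p|Z|-1)/(|Z|-1)\le p$. Since $np\le1/(6\tau^2)$, statement $(\ast)$ gives risk at least $p\tau/8\ge\tau^{\beta+1}/16$.

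**Step 4: Multi-round retrieval when $d_G=\infty$.** Put $p=1/(4n)$. Choose pairs $(z,y_z)$, $z\in Z$, shattered by the graphs, with $|Z|\ge2m$ and $p|Z|$ an integer. Their features are necessarily distinct. Use the uniform marginal, and draw $A$ as in Step 3. Label without noise by a hypothesis $h_A$ with $h_A(z)=y_z$ exactly when $z\notin A$.

Fix the features and the random seed, and suppose the query is not a corpus feature. Run the procedure on the labels $y_z$. It retrieves a set $T$ of at most $n$ features and gives an answer $\hat y$, neither of which depends on $A$. The true run is identical whenever $A\cap T=\emptyset$.

If $\hat y=y_{X_q}$, the procedure errs when $A$ contains $X_q$ and avoids $T$. This has probability at least $p(1-np)=3/(16n)$. Otherwise it errs when $A$ avoids $T\cup\{X_q\}$, which has probability at least $1/2$. The risk is therefore at least $3/(32n)$.

**Step 5: $d_{DS}=\infty$.** Take a pseudo-cube on $2m$ points, the uniform marginal, and a uniformly random pattern as the noiseless labeling. With probability at least $1/2$, the query is absent from the corpus. Given the labels of all other points, its label is uniform on at least two values. So the risk is at least $1/4$, even with access to the whole labeled corpus. Taking $m=n$ covers ICL.

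Each entry of the table is a sum of at most three terms bounded above, so this completes the proof of Theorem 1. $\blacksquare$

### B.6 Proof of Proposition 1 (bounded context)

**Step 1: Selecting the context.** Suppose $d_A<\infty$. Use base learner (a), with $b=b(d_A)$ large enough that $\gamma\le2^{-8}$. Draw $k$ blocks by Rule I with accuracy $\delta$, but retrieve none of their labels yet.

Call $g\in\mathcal H$ *stable* if, for at least $3k/4$ of the blocks, running $\mathsf A$ on that block labeled by $g$ predicts $g(x_q)$ at the query. Stability can be computed from the features alone.

Suppose two stable hypotheses differ at $x_q$. At least $k/2$ blocks give the correct prediction for both, so the two must differ somewhere in each of these blocks. They therefore differ on at least a $1/(2b)$ fraction of the draws.

By the theorem of Haussler and Welzl, some set $T$ of at most $n_0(d_A)$ draws meets all such disagreement sets. The bound $n_0$ does not depend on $k$. Retrieve $T$, and answer $g(x_q)$ for any stable $g$ consistent with its labels. This answer is correct whenever $h$ is stable and no collision occurs.

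**Step 2: The target is stable.** Here $p_v=1$ for all $v$. Fix $I\subseteq[k]$. The argument for (4), applied only to the levels in $I$, gives

$$
\mathbb P\Big(q\in\bigcap_{j\in I}E_j\Big)\le\gamma^{|I|}+k^2\delta .
$$

A union bound over $|I|>k/4$, together with the collision bound, shows that the error is at most

$$
2^{-k}+2^kk^2\delta+(kb)^2K^k/N .
$$

Choose $k$ large, then $\delta$ small, then $m$ large.

**Step 3: The converse.** If $d_A=\infty$, use the construction in Step 3 of Appendix B.5, with $p=1/(4n)$ and noiseless labels $h_\sigma$. With probability at least $p(1-np)/2=3/(32n)$, the query lies in $A$ and no retrieved feature does. On this event the learner has no information about $\sigma$, and errs with probability at least $1/2$. $\blacksquare$

### B.7 Proof of Proposition 2 (fixed similarities)

Put $\tau=n^{-1/(\beta+2)}/14$, $\ell=\lceil\tau^{-\beta}\rceil$ and $J=\max\{1,\lfloor m/(4n)\rfloor\}$.

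**Step 1: A line that the rankings miss.** Consider the grid $[M]^2$ for large $M$. For each grid point $x$, let $B(x)$ be the first $\ell$ other grid points in the order attached to $x$.

The lines through $x$ with slopes $1,\dots,2\ell$ meet only at $x$, so at least half of them avoid $B(x)$. Hence some single slope has this property for at least $M^2/2$ points. At most $(2\ell+1)M$ lines of that slope meet the grid. For large $M$, one such line $\Gamma$ therefore contains a set $A$ of $J$ points with $B(x)\cap\Gamma=\emptyset$ for all $x\in A$.

Let $Z$ consist of $A$, the sets $B(x)$ for $x\in A$, and enough further grid points off $\Gamma$ to make $|Z|=J(\ell+1)$. Two parallel halfplanes disagree on $\mathbb Z^2$ exactly along $\Gamma$, and so within $Z$ exactly on $A$. Use this pair in the testing device, with the uniform marginal on $Z$. Then $p=1/(\ell+1)\in[\tau^\beta/3,\tau^\beta]$.

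**Step 2: Few demonstrations are informative.** Fix a query $x\in A$. The number of its copies in the corpus has mean $m/|Z|\le8n\tau^\beta$. With probability at least $3/4$, it is at most $32n\tau^\beta\le1/(6\tau^2)$.

If $J=1$, then $A$ has no other point. If $J>1$, the number of corpus entries in $B(x)$ is binomial with mean at least $2n$, so it is at least $n$ with probability at least $1/2$. In that case no point of $A\setminus\{x\}$ is retrieved.

Thus, with probability at least $1/4$, at most $1/(6\tau^2)$ demonstrations lie in $A$. By $(\ast)$, the risk is at least $p\tau/16\ge\tau^{\beta+1}/48$. $\blacksquare$
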